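# Optimal Sampling Against Adaptive Adversaries in Minimax Learning Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Online-bandit methods for minimax learning need a player that chooses weights in a convex subset $\mathcal K$ of the simplex, evaluates few data points, and has low regret against an adaptive adversary. We determine the smallest such regret for every $\mathcal K$ and every batch size, up to universal constants, once the budget allows one pass over the data. It is the full-information regret plus an explicit Rademacher width of $\mathcal K$, minimized over allocations of the budget. A fixed sampling distribution attains it, so neither adaptive sampling nor sparse extreme points are needed. We compute the width for simplices with unequal caps. We also show that passing from oblivious to adaptive adversaries at most squares the number of evaluations needed at fixed accuracy, and that the exponent two is optimal.

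## 1 Introduction

Let $\ell_1,\dots,\ell_n:\mathcal W\to[0,1]$ be the convex losses of $n$ data points, and write $L(w)=(\ell_i(w))_{i\le n}$. Given a compact convex subset $\mathcal K$ of the probability simplex $\mathcal S_n$, consider
$$\min_{w\in\mathcal W}\ \max_{p\in\mathcal K}\ \langle L(w),p\rangle.\tag{OPT}$$
Roux, Wirth, Pokutta and Kerdreux (2021) solve (OPT) by letting an online learner (the $w$-player) face a bandit algorithm (the $p$-player). They stress that the $p$-player needs a guarantee against *adaptive* adversaries, since its opponent reacts to the sampled points. They also argue that efficiency is governed by the structure of $\mathcal K$, and single out two helpful properties: extreme points should be sparse, and determined by their supports. Their examples are
$$\mathcal K_\alpha=\{p\in\mathcal S_n: p_i\le\alpha_i\ \text{for all } i\}\tag{$\alpha$-Set}$$
and the $k$-set $\mathcal S_{n,k}$, where $\alpha_i=1/k$. They treat the $k$-set with $k$ evaluations per round, and leave smaller batches and the $\alpha$-set open.

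We ask which feature of $\mathcal K$ actually determines the cost. *Given $\mathcal K$ and a budget of evaluations, what is the smallest regret that the $p$-player can guarantee against adaptive adversaries?*

**Contributions.**

1. We answer this question up to universal constants for every $\mathcal K$, every batch size and every budget of at least $n$ evaluations. To our knowledge, earlier matching bounds concern particular sets or the worst set in a class.
2. We obtain closed formulas for the $\alpha$-set with one evaluation per round, and for the $k$-set with any batch size.
3. We prove a dimension-free quadratic relation between the budgets needed against oblivious and adaptive adversaries. It is tight up to logarithms, even for sets with both properties of Roux et al.

**Outline.** Section 2 defines the game and the width. Section 3 states the characterization, Section 4 applies it to capped simplices, and Section 5 compares the two kinds of adversary. Section 6 discusses related work and Section 7 concludes. The proofs are in Appendix A.

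**Notation.** We write $h(x)=\max_{p\in\mathcal K}\langle p,x\rangle$ and $\mathbb N=\{1,2,\dots\}$. For $A\subset[n]$, the vector $\mathbf 1_A$ is its indicator and $x(A)=\sum_{i\in A}x_i$. A *sign* is a uniform random element of $\{-1,1\}$. The letters $c,C$ denote positive universal constants, and $\asymp$ means equality up to such constants.

## 2 Sampler against adaptive adversary

In round $t=1,\dots,T$, the adversary chooses gains $L_t\in[0,1]^n$. Simultaneously, the $p$-player chooses $p_t\in\mathcal K$ and a batch $I_t\subset[n]$, and then observes $(L_{t,i})_{i\in I_t}$. Both may randomize. An adaptive adversary knows $(p_s,I_s)_{s<t}$, whereas an oblivious one fixes all gains in advance. The regret is
$$R_T=h\Big(\sum_{t=1}^TL_t\Big)-\sum_{t=1}^T\langle p_t,L_t\rangle.$$

A player has *budget* $Q$ if $\sum_t|I_t|\le Q$ always holds. Let $r(\mathcal K,T,b)$ be the minimax value of $\mathbb E R_T/T$ against adaptive adversaries when $|I_t|\le b$. Let $r_{\rm full}(\mathcal K,T)=r(\mathcal K,T,n)$ be its full-information counterpart.

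The semi-bandit players of Roux et al. are the special case in which $p_t$ is an extreme point and $I_t$ is its support. Our lower bounds therefore apply to them.

**From regret to (OPT).** Take $L_t=L(w_t)$, draw one more index $i_t\sim p_t$, and give the loss $\ell_{i_t}$ to a $w$-player with regret at most $C_0\sqrt T$. Let $\bar w$ be its average iterate. For every $w\in\mathcal W$, convexity and the two regret bounds give
$$\mathbb E\,h(L(\bar w))\le\frac{\mathbb ER_T}{T}+\frac1T\,\mathbb E\sum_t\ell_{i_t}(w_t)\le\frac{\mathbb ER_T}{T}+\frac{C_0}{\sqrt T}+h(L(w)).$$
Thus any such $p$-player solves (OPT) with $b+1$ data points per round, whatever the extreme points of $\mathcal K$ are.

**Design width.** Let $(\varepsilon_{ij})$ be independent signs. For $M\in\mathbb N^n$, put
$$X^M_i=\frac1{M_i}\sum_{j=1}^{M_i}\varepsilon_{ij},\qquad f(M)=\mathbb E\,h(X^M).$$
So $f(M)$ is the expected gain of the best weight vector on pure noise, when the noise at point $i$ is averaged $M_i$ times. Define
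$$\omega(\mathcal K,Q)=\min\Big\{f(M):M\in\mathbb N^n,\ \sum_iM_i\le n+Q\Big\}.\tag{Width}$$

## 3 Minimax regret on arbitrary sets

The width is a lower bound however the budget is spread over the rounds.

**Theorem 3.1.** *For every $\mathcal K$, every $T,Q\in\mathbb N$ and every $p$-player with budget $Q$, the worst case of $\mathbb ER_T/T$ over adaptive adversaries is at least $\omega(\mathcal K,Q)/160$.*

*Proof.* See Appendix A.1.

**Theorem 3.2.** *If $bT\ge n$, then*
$$r(\mathcal K,T,b)\le r_{\rm full}(\mathcal K,T)+C\,\omega(\mathcal K,bT).$$
*This holds even if all $bT$ indices must be drawn independently from one suitably chosen distribution. Moreover, $r_{\rm full}(\mathcal K,T)\le C\,\omega(\mathcal K,T)$ for $T\ge n$.*

*Proof.* See Appendix A.2.

Since $r\ge r_{\rm full}$, the two theorems give our main result.

**Corollary 3.3.** *For every compact convex $\mathcal K\subset\mathcal S_n$, every $b\in[n]$ and every $T\ge n/b$,*
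$$r(\mathcal K,T,b)\asymp r_{\rm full}(\mathcal K,T)+\omega(\mathcal K,bT).$$
*For $T\ge n$, we have $r(\mathcal K,T,1)\asymp\omega(\mathcal K,T)$.*

**Description of the adversary.** Point $i$ holds $M_i$ hidden signs and displays a random one in each round. Once the player has seen a sign, that sign is replaced by zero. Observations therefore never help to predict future gains, while the comparator profits from the unseen signs. A fixed-point argument chooses $M$ so that $Q$ evaluations cannot remove more than a constant fraction of this profit.

**Description of the player.** The player samples in proportion to a minimizer in (Width). By minimax duality, we may assume that it knows the law of the adversary. It fills in the unobserved gains with their posterior means and runs a full-information algorithm. The average error in these filled-in gains is both bounded and subgaussian. The Bednorz–Latała theorem then controls its effect without a logarithmic loss.

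**Sparsity and injectivity are not necessary.** For $n\ge3$, the $\chi^2$-ball $\{p\in\mathcal S_n:\|p-\mathbf 1/n\|_2\le1/n\}$ has infinitely many extreme points, all with full support. Taking $M_i=\lceil Q/n\rceil$ gives $f(M)\le\mathbb E\|X^M\|_2/n\le Q^{-1/2}$. One evaluation per round thus gives average regret $O(T^{-1/2})$ for $T\ge n$.

**The condition $bT\ge n$ cannot be dropped.** Split each point of $\mathcal S_m$ into many copies that share its weight equally, and take $b=1$ and $T=m$. The adversary can give all copies the same gain, so $r\ge c$ by Theorem 4.1 below. However, $r_{\rm full}=O(\sqrt{\log(m)/m})$, and $\omega\to0$ as the number of copies grows.

## 4 Minimax regret on capped simplices

Let $\alpha\in(0,1]^n$ satisfy $\sum_i\alpha_i\ge2$. For the $k$-set, this means $k\le n/2$. Put
$$\psi(x)=\begin{cases}x^{2/3},&0<x\le1,\\1+\log x,&x\ge1.\end{cases}$$
The ratio $\psi(x)/x$ decreases strictly from $\infty$ to $0$, so there is a unique $\nu>0$ with
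$$\nu=\sum_{i=1}^n\psi(\nu\alpha_i).$$
This number acts as the effective number of data points.

**Theorem 4.1.** *For $Q\ge n$, we have $\omega(\mathcal K_\alpha,Q)\asymp\min\{1,\sqrt{\nu/Q}\}$. Consequently,*
$$r(\mathcal K_\alpha,T,1)\asymp\min\Big\{1,\sqrt{\frac\nu T}\Big\}\qquad(T\ge n),$$
$$r(\mathcal S_{n,k},T,b)\asymp\min\Big\{1,\sqrt{\frac{n\log(n/k)}{bT}}\Big\}\qquad(k\le n/2,\ b\le n\le bT).$$

*Proof.* See Appendix A.3.

For the $k$-set, only the total number $bT$ of evaluations matters. After normalizing the weights, the bound for EXP4.MP (Vural et al., 2019) used by Roux et al. has leading term $\sqrt{n\log(n/\delta)/(kT)}$ at confidence $1-\delta$. Theorem 4.1 shows that a factor $\sqrt{\log(n/k)}$ is unavoidable, while batches of size $k$ are not needed.

With unequal caps, $\nu$ can be much smaller than $n$. For instance, it stays bounded when $\alpha_i=\min\{1,2/i^2\}$.

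## 5 The price of an adaptive adversary

Roux et al. point out that guarantees against oblivious adversaries do not suffice for their reduction. The next result shows that such guarantees can always be upgraded at a quadratic cost.

**Theorem 5.1.** *Suppose that, for some horizon, a $p$-player with budget $Q\ge1$ has expected average regret at most $\eta$ against every oblivious adversary. Then, for every $T$,*
$$r(\mathcal K,T,1)\le12\eta+\frac{18\,Q}{\sqrt T}.$$

*Proof.* See Appendix A.4.

To see that the square is needed, take $G\ge2$ groups, each made of $s\ge16G$ pairs of points, so that $n=2Gs$. Let $k=s+2G$. Call a $k$-subset $I$ *admissible* if it meets every pair of some group. Let $\mathcal K^\star\subset\mathcal S_{n,k}$ be the convex hull of the vectors $\mathbf 1_I/k$ for admissible $I$. Its extreme points are $k$-sparse and determined by their supports.

**Theorem 5.2.** *The following hold for $\mathcal K^\star$.*

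*(a) A semi-bandit player guarantees $\mathbb ER_T/T\le C(\log(G)/T)^{1/4}+2G/s$ against oblivious adversaries.*

*(b) Every player with budget at most $n/16$ has $\mathbb ER_T/T\ge1/9$ against some adaptive adversary.*

*Proof.* See Appendix A.5.

Fix a small constant $\eta$ and take $s=\lceil4G/\eta\rceil$. Average regret $\eta$ then takes $O(\sqrt n\log n)$ evaluations against oblivious adversaries and $\Omega(n)$ against adaptive ones. In semi-bandit rounds, the gap is $O(\log n)$ versus $\Omega(\sqrt n)$.

## 6 Related work

**Limited observations.** Separating what is played from what is observed goes back to Avner et al. (2012) and Seldin et al. (2014). On the simplex, the latter give average regret bounds $O(\sqrt{n\log(n)/(bT)})$ and $\Omega(\sqrt{n/(bT)})$. Audibert et al. (2014) determine the semi-bandit pseudo-regret of the worst action set of a given sparsity. Soma et al. (2022) study group-robust optimization over subsets of the simplex, with rates expressed through the number of groups. Corollary 3.3 is tight for each set separately.

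**Widths and experimental design.** The closest precedent for (Width) is the Gaussian-width design of Katz-Samuels et al. (2020) for stochastic pure exploration. Their lower bound in terms of that width covers a non-interactive procedure, and they note that adaptive sampling can beat it. Theorem 3.1 covers all sampling rules.

**Adaptive adversaries.** Dani and Hayes (2006) show that an adaptive adversary can defeat EXP3. Bacchiocchi et al. (2026) show that adaptivity forces an extra logarithmic factor in $m$-set bandits, including multi-armed bandits. We therefore do not claim this phenomenon as new. Filmus et al. (2024) quantify the gap between the two kinds of adversary in multiclass classification with bandit feedback.

**Duality and comparison.** The minimax step follows Abernethy et al. (2009) and, for partial feedback, Bubeck et al. (2015). The quantity $r_{\rm full}$ is characterized by sequential Rademacher complexity (Rakhlin et al., 2015). Our comparison step is a direct application of Bednorz and Latała (2014) and Talagrand (1987).

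**Other methods for (OPT).** Levy et al. (2020) and Carmon and Hausler (2022) exploit the fact that the losses are fixed Lipschitz functions. Our lower bounds concern the worst-case regret guarantee used in the online-bandit reduction, and do not restrict such methods.

## 7 Conclusion

Against adaptive adversaries, the cost of evaluating only part of the data is the design width of $\mathcal K$, and a fixed sampling distribution is optimal up to a constant. Our general upper bounds are in expectation and come from a minimax argument, so they give no running-time guarantee. An efficient optimal player and a characterization for budgets below $n$ remain open.

## Appendix A Omitted proofs

We abbreviate $\omega(\mathcal K,Q)$ to $\omega(Q)$.

We use the following form of the *contraction principle*. If $X$ has independent symmetric coordinates and $F$ is convex, then $\mathbb EF(\sigma_1X_1,\dots,\sigma_nX_n)$ is even and convex in each $\sigma_i$. It is therefore nondecreasing in each $|\sigma_i|$.

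### A.1 Proof of the lower bound

**Lemma A.1.** $\omega(8Q)\ge\omega(Q)/8$.

*Proof.* Suppose $\sum_i(M_i-1)\le8Q$, and set $M_i'=\lceil M_i/8\rceil$. Then $\sum_i(M_i'-1)\le Q$. Average out the signs $\varepsilon_{ij}$ with $j>M_i'$. Jensen's inequality and contraction give
$$f(M)\ge\mathbb E\,h\Big(\big(\tfrac{M_i'}{M_i}X_i^{M'}\big)_{i\le n}\Big)\ge\frac{f(M')}8.\qquad\square$$

The next lemma gives an allocation in which no point contributes much more than its share of signs.

**Lemma A.2.** *Suppose $\omega(Q)>0$. There are $M\in\mathbb N^n$, numbers $\gamma_i$ with sum $\gamma\ge\omega(Q)/8$, and a $\mathcal K$-valued function $p^*(\varepsilon,\zeta)$ of the sign array and an independent variable $\zeta$, such that*
$$0\le\gamma_i\le\frac{\gamma M_i}{4Q}\qquad\text{and}\qquad\mathbb E[\varepsilon_{ij}\,p_i^*]=\gamma_i\quad\text{for all }j\le M_i.$$

*Proof.* Fix a selection $\pi(x)\in\arg\max_{p\in\mathcal K}\langle p,x\rangle$, and let $\zeta$ be uniform on $[0,1)^n$. For $m\in8Q\cdot\mathcal S_n$, define
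$$\widetilde M_i=\max\{1,\lfloor m_i+\zeta_i\rfloor\},\qquad p^*=\pi(X^{\widetilde M}),\qquad\gamma_i(m)=\mathbb E\big[X_i^{\widetilde M}p_i^*\big].$$
These functions have three properties.

- They are nonnegative. Let $x'$ be $x$ with its $i$-th coordinate negated. Optimality gives $\langle\pi(x)-\pi(x'),x-x'\rangle\ge0$, that is, $x_i\pi_i(x)+x_i'\pi_i(x')\ge0$. Now take expectations and use symmetry.
- They are continuous, because the law of $\widetilde M$ lives on a fixed finite set and depends continuously on $m$.
- Since $\widetilde M_i-1\le m_i$, their sum is $\mathbb Ef(\widetilde M)\ge\omega(8Q)\ge\omega(Q)/8$.

By Brouwer's theorem, there is an $m$ with $m_i=8Q\,\gamma_i(m)/\sum_l\gamma_l(m)$ for all $i$. Fix this $m$, and put $\gamma_i=\gamma_i(m)$ and $M_i=\max\{1,\lfloor m_i\rfloor\}$. The inequality $m_i\le2M_i$ gives the upper bound on $\gamma_i$.

Finally, $M_i\le\widetilde M_i$. Given $\zeta$, the vector $p^*$ depends on $\varepsilon_{i1},\dots,\varepsilon_{i\widetilde M_i}$ only through their mean. Exchangeability gives $\mathbb E[\varepsilon_{ij}p_i^*]=\gamma_i$ for $j\le M_i$. $\square$

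*Proof of Theorem 3.1.* We may assume $\omega(Q)>0$. Let $\rho$ be the player's worst-case expected average regret. We use two adversaries of the form $L_t=(\mathbf 1+Z_t)/2$, where $Z_t$ has mean zero given the player's random seed and earlier observations. For any such adversary the player's expected gain is $T/2$, so
$$\mathbb E\,h\Big(\sum_tZ_t\Big)\le2T\rho.\tag{1}$$
Take $M$, $\gamma_i$ and $p^*$ from Lemma A.2, and let $H=\{i:M_i>T\}$.

**Points in $H$.** The first adversary plays $Z_{t,i}=\varepsilon_{it}$ on $H$ and $0$ elsewhere. Using $p^*$ as the comparator in (1) gives
$$\sum_{i\in H}\gamma_i\le2\rho.\tag{2}$$

**Points outside $H$.** The second adversary plays $Z_{t,i}=0$ on $H$. For $i\notin H$, it draws independent pointers $J_{t,i}$, uniform on $[M_i]$. The sign $(i,j)$ becomes *spent* at the end of the first round $t$ with $i\in I_t$ and $J_{t,i}=j$. The adversary plays
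$$Z_{t,i}=\begin{cases}0&\text{if }(i,J_{t,i})\text{ is already spent},\\\varepsilon_{i,J_{t,i}}&\text{otherwise.}\end{cases}$$

Let $\mathcal F_t$ be generated by the player's seed and by the pairs $(J_{s,i},Z_{s,i})$ with $s\le t$ and $i\in I_s\setminus H$. This transcript is produced by an adaptive procedure that inspects only these pointers and the spent signs. Given $\mathcal F_t$, all other pointers and signs are therefore independent, with their original laws. In particular, $\mathbb E[Z_t\mid\mathcal F_{t-1}]=0$, so (1) applies.

**The comparator.** Let $\mathcal G$ be generated by $\mathcal F_T$ and all the pointers. Obtain $\varepsilon'$ from $\varepsilon$ by replacing every spent sign with a fresh one. Then $\varepsilon'$ is an array of independent signs, independent of $\mathcal G$. We use the comparator $p^*=p^*(\varepsilon',\zeta)$, with a fresh $\zeta$.

Let $\tau_{ij}=|\{t:J_{t,i}=j\}|$. Write $\sum_tZ_t=A+B$, where $A$ vanishes on $H$ and
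$$A_i=\sum_{j\text{ never spent}}\tau_{ij}\,\varepsilon'_{ij}\qquad(i\notin H).$$
The remainder $B$ is $\mathcal G$-measurable. Both $\sum_tZ_t$ and $A$ have mean zero, hence so does $B$. Since $p^*$ is independent of $\mathcal G$, we get $\mathbb E\langle p^*,B\rangle=0$. Lemma A.2 now gives
$$\mathbb E\,h\Big(\sum_tZ_t\Big)\ge\mathbb E\langle p^*,A\rangle=\mathbb E\sum_{i\notin H}\gamma_i\sum_{j\text{ never spent}}\tau_{ij}.\tag{3}$$

Let $N_i$ be the number of rounds with $i\in I_t$. At most $N_i$ signs of point $i$ are spent. Suppose $i\notin H$ and $N_i\le M_i/2$, so that also $N_i\le T/2$. Given $\mathcal F_T$, the inner sum in (3) then has mean at least
$$(T-N_i)(1-N_i/M_i)\ge T/4.$$
The points with $N_i>M_i/2$ satisfy
$$\sum_{i:\,N_i>M_i/2}\gamma_i\le\frac{\gamma}{4Q}\sum_i2N_i\le\frac\gamma2.$$
Combining (1), (2) and (3) gives $2\rho\ge\frac14(\gamma/2-2\rho)$. Hence $\rho\ge\gamma/20\ge\omega(Q)/160$. $\square$

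### A.2 Proof of the upper bound

For $m\in(0,\infty)^n$, let $\Gamma(m)$ be the supremum of $\mathbb Eh(D)$ over random vectors $D\in[-1,1]^n$ satisfying
$$\mathbb Ee^{\langle u,D\rangle}\le\exp\Big(4\sum_iu_i^2/m_i\Big)\qquad\text{for all }u\in\mathbb R^n.\tag{4}$$

**Lemma A.3.** *Let $q\in\mathcal S_n$ have positive entries. For all $b$ and $T$,*
$$r(\mathcal K,T,b)\le r_{\rm full}(\mathcal K,T)+\Gamma(bTq)\qquad\text{and}\qquad r_{\rm full}(\mathcal K,T)\le\Gamma(Tq).$$
*The first bound holds with all indices drawn independently from $q$.*

*Proof.* In round $t$, draw $i_{t,1},\dots,i_{t,b}$ independently from $q$. Put $m=bTq$.

**Duality.** Rounding the gains to a grid of mesh $\delta$ changes the average regret by at most $2\delta$. We may therefore assume that they lie in a finite grid.

Let $p_t$ be a deterministic function of the earlier indices and observed gains. These strategies form a compact convex set, namely a finite power of $\mathcal K$. Against such a strategy, an adaptive adversary with a fixed seed reduces to a map from earlier indices to gain vectors. There are finitely many such maps, and for each of them the expected regret is affine in the strategy. By the minimax theorem, it suffices to bound the regret when the map is drawn from an arbitrary distribution known to the player.

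**Filling in the gains.** Let $\mathcal F_t$ be generated by the indices and observations up to and including round $t$. Put
$$\widetilde L_t=\mathbb E[L_t\mid\mathcal F_t]\in[0,1]^n,\qquad D=\frac1T\sum_t(L_t-\widetilde L_t)\in[-1,1]^n.$$
The player obtains $p_t$ by feeding $\widetilde L_1,\dots,\widetilde L_{t-1}$ to a $\delta$-optimal full-information strategy and averaging over that strategy's seed. Since $p_t$ is $\mathcal F_{t-1}$-measurable, $\mathbb E\langle p_t,L_t\rangle=\mathbb E\langle p_t,\widetilde L_t\rangle$. Subadditivity of $h$ gives
$$\mathbb ER_T/T\le r_{\rm full}(\mathcal K,T)+\delta+\mathbb Eh(D).$$
As $\delta$ is arbitrary, it remains to prove (4).

**Concentration.** Define the error of the importance-weighted estimate,
$$\Delta_t=\frac{L_t}T-\sum_{l=1}^b\frac{L_{t,i_{t,l}}}{m_{i_{t,l}}}\,e_{i_{t,l}}.$$
The subtracted sum is $\mathcal F_t$-measurable. Hence, with $\Delta'_t=\mathbb E[\Delta_t\mid\mathcal F_t]$,
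$$D=\sum_t\Delta_t-\sum_t\Delta_t'.$$

Let $\mathcal H_t\supset\mathcal F_t$ be generated by the adversary's map and the indices up to round $t$. Then $L_t$ is $\mathcal H_{t-1}$-measurable. Fix $v$ with $|v_i|\le m_i$ for all $i$, and condition on $\mathcal H_{t-1}$. For $i\sim q$, the variable $Y=v_iL_{t,i}/m_i$ lies in $[-1,1]$. Therefore
$$\mathbb Ee^{\mathbb EY-Y}\le e^{\mathbb EY}\big(1-\mathbb EY+\mathbb EY^2\big)\le e^{\mathbb EY^2}\le\exp\Big(\frac1{bT}\sum_i\frac{v_i^2}{m_i}\Big).$$
Multiplying over the $b$ draws gives
$$\mathbb E\big[e^{\langle v,\Delta_t\rangle}\mid\mathcal H_{t-1}\big]\le\exp\Big(\frac1T\sum_i\frac{v_i^2}{m_i}\Big).$$
By Jensen's inequality and the tower rule, the same bound holds for $\mathbb E[e^{\langle v,\Delta_t'\rangle}\mid\mathcal F_{t-1}]$.

Iterate each bound in its own filtration. The moment generating functions of $\sum_t\Delta_t$ and $\sum_t\Delta_t'$ at $v$ are then at most $\exp(\sum_iv_i^2/m_i)$. Cauchy–Schwarz, with $v=\pm2u$, proves (4) when $|u_i|\le m_i/2$ for all $i$.

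For general $u$, every coordinate with $|u_i|>m_i/2$ satisfies $u_iD_i\le|u_i|\le2u_i^2/m_i$. Applying the previous case to the other coordinates completes the proof of (4).

**Full information.** By the same duality, we may assume that the law of $(L_t)$ is known. Play a maximizer of $\langle p,\mu_t\rangle$, where $\mu_t=\mathbb E[L_t\mid L_1,\dots,L_{t-1}]$. The expected average regret is at most $\mathbb Eh(D)$ with $D=\frac1T\sum_t(L_t-\mu_t)$. Hoeffding's lemma and Cauchy–Schwarz give
$$\mathbb Ee^{\langle u,D\rangle}\le\exp\Big(\frac{\|u\|_1^2}{8T}\Big)\le\exp\Big(\sum_i\frac{u_i^2}{8Tq_i}\Big).$$
So (4) holds with $m=Tq$. $\square$

**Lemma A.4.** *If $M\in\mathbb N^n$ and $m_i\ge M_i/2$ for all $i$, then $\Gamma(m)\le Cf(M)$.*

*Proof.* For $A\subset\mathbb R^d$, let $\beta(A)$ and $g(A)$ be the expected suprema of $\langle a,\cdot\rangle$ over $a\in A$ for a vector of independent signs and for a standard Gaussian vector, respectively. We use two published results.

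- (Bednorz and Latała, 2014, Theorem 1.1.) Every bounded $A$ is contained in a sum $A_1+A_2$ with $\sup_{a\in A_1}\|a\|_1\le C\beta(A)$ and $g(A_2)\le C\beta(A)$.
- (Talagrand, 1987; see Vershynin, 2018, Section 8.6.) If $\mathbb Ee^{\langle v,\xi\rangle}\le e^{8\|v\|_2^2}$ for all $v$, then $\mathbb E\sup_{a\in A_2}\langle a,\xi\rangle\le Cg(A_2)$.

If such a $\xi$ also lies in $[-1,1]^d$, the two results together give
$$\mathbb E\sup_{a\in A}\langle a,\xi\rangle\le C\beta(A).\tag{5}$$

Let $D\in[-1,1]^n$ satisfy (4). Index the coordinates of $\mathbb R^d$ by the pairs $(i,j)$ with $j\le M_i$, and set $\xi_{ij}=D_i$. We have $\langle v,\xi\rangle=\langle u,D\rangle$ with $u_i=\sum_jv_{ij}$, and $u_i^2/M_i\le\sum_jv_{ij}^2$. So $\xi$ satisfies the hypotheses of (5).

Take $A=\{(p_i/M_i)_{(i,j)}:p\in\mathcal K\}$. The left side of (5) is then $\mathbb Eh(D)$, and $\beta(A)=f(M)$. $\square$

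*Proof of Theorem 3.2.* Let $M$ attain $\omega(bT)$, and put $q=M/\sum_iM_i$. Since $\sum_iM_i\le n+bT\le2bT$, we have $bTq_i\ge M_i/2$. Lemmas A.3 and A.4 give the first claim. The same choice with $b=1$ gives the bound on $r_{\rm full}$. $\square$

### A.3 Proofs with the $\alpha$-set

Write $x_i=\nu\alpha_i$ and $s_i=\psi(x_i)$, so that $\sum_is_i=\nu$.

**Upper bound.** Take $M_i=\lceil Qs_i/\nu\rceil$, which is feasible in (Width), and $\tau=\sqrt{2\nu/Q}$. For every $z$, we have $h(z)\le\tau+\sum_i\alpha_i(z_i-\tau)_+$. Hoeffding's inequality gives
$$\mathbb E(X_i^M-\tau)_+\le\int_\tau^\infty e^{-M_iu^2/2}\,du\le\frac{2e^{-M_i\tau^2/2}}{\sqrt{M_i}}\le2\sqrt{\frac\nu Q}\,\frac{e^{-s_i}}{\sqrt{s_i}}.$$
If $x_i\le1$, then $\alpha_i/\sqrt{s_i}=s_i/\nu$. If $x_i>1$, then $\alpha_ie^{-s_i}=1/(e\nu)$ and $s_i\ge1$. In both cases $\alpha_ie^{-s_i}/\sqrt{s_i}\le s_i/\nu$. Summing gives $f(M)\le4\sqrt{\nu/Q}$. Also, $f(M)\le1$ trivially.

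**Relaxing the sum constraint.** For the lower bound, fix any $M$ with $\sum_iM_i\le n+Q\le2Q$, and write $X=X^M$. Define
$$h^+(z)=\max\{\langle y,z\rangle:0\le y\le\alpha,\ \|y\|_1\le1\},\qquad p^\circ=\frac{\alpha}{\|\alpha\|_1}\le\frac\alpha2.$$
For each feasible $y$, the vector $y/2+(1-\|y\|_1/2)p^\circ$ lies in $\mathcal K_\alpha$. Hence
$$2f(M)\ge\mathbb Eh^+(X)-\mathbb E|\langle p^\circ,X\rangle|.$$

Since $p_i^\circ\le1/2$, we can partition $[n]$ into sets $A,B$ whose $p^\circ$-masses lie in $[1/3,2/3]$. Let $v_i=p_i^\circ/(3p^\circ(A))$ on $A$ and $v_i=-p_i^\circ/(3p^\circ(B))$ on $B$. Then $p^\circ\pm v\in\mathcal K_\alpha$ and $|v_i|\ge p_i^\circ/2$. By contraction,
$$f(M)\ge\mathbb E|\langle v,X\rangle|\ge\tfrac12\mathbb E|\langle p^\circ,X\rangle|.$$
Thus $f(M)\ge\frac14\mathbb Eh^+(X)$.

**Lower bound.** Let $\theta_i=\frac12\min\{1,s_i/x_i\}$, so that $\sum_i\alpha_i\theta_i\le1/2$. Let $l_i=\min\{M_i,\lfloor\log_2(1/\theta_i)\rfloor\}\ge1$.

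Partition the signs of point $i$ into $l_i$ blocks, each of size at least $M_i/(2l_i)$. With ties broken by fair coins, all block sums are positive with probability $2^{-l_i}\ge\theta_i$. Thin this event with an independent coin to obtain an event $E_i$ of probability $\theta_i$. A sum of $d$ signs has expected absolute value at least $\sqrt{d/3}$, so
$$\mathbb E[X_i1_{E_i}]\ge\theta_i\sqrt{l_i/(6M_i)}.$$
If $x_i\le1$, then $\alpha_i\theta_i=s_i^{3/2}/(2\nu)$. If $x_i>1$, then $\alpha_i\theta_i=s_i/(2\nu)$ and
$$\log(1/\theta_i)=\log2+s_i-1-\log s_i\ge s_i/2,$$
so that $l_i\ge\min\{M_i,s_i/4\}$. In both cases,
$$\alpha_i\,\mathbb E[X_i1_{E_i}]\ge c\,\frac{s_i}\nu\min\Big\{1,\sqrt{\frac{s_i}{M_i}}\Big\}.$$

Put $y_i=\frac{\alpha_i}2\,1_{E_i}\,1\{\sum_{j\ne i}\alpha_j1_{E_j}\le1\}$. If some $y_i$ is positive, then $\sum_j\alpha_j1_{E_j}\le2$, so $y$ is always feasible for $h^+$. The last indicator is independent of $(X_i,E_i)$, and by Markov's inequality its mean is at least $1/2$. Therefore
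$$\mathbb Eh^+(X)\ge c\sum_i\frac{s_i}\nu\min\Big\{1,\sqrt{\frac{s_i}{M_i}}\Big\}.$$
Under the probability weights $s_i/\nu$, the mean of $M_i/s_i$ is at most $2Q/\nu$. So at least half the weight has $M_i/s_i\le4Q/\nu$, which gives $f(M)\ge c\min\{1,\sqrt{\nu/Q}\}$.

**Consequences.** The formula for $r(\mathcal K_\alpha,T,1)$ follows from Corollary 3.3.

For the $k$-set, $z=\nu/n$ satisfies $z\ge1$ and $z-1-\log z=\log(n/k)$. Hence $\nu\asymp n\log(n/k)$ when $k\le n/2$. Entropic regularization gives $r_{\rm full}(\mathcal S_{n,k},T)\le2\sqrt{\log(n/k)/T}$ (Roux et al., 2021, Appendix E.2), and also $r_{\rm full}\le1$. Since $b\le n$, this term is at most $C\omega(bT)$. Corollary 3.3 completes the proof of Theorem 4.1. $\square$

### A.4 Proof of the quadratic bound

We extract two properties of $\mathcal K$ from the given player and use them to bound $\Gamma$.

**An envelope for $\mathcal K$.** Run the player on all-zero gains. Let $a_i$ be the expected number of evaluations of point $i$, and let $\bar p$ be the expected average play. Put
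$$u=2a+4\bar p+\mathbf 1/n,\qquad\text{so that}\qquad\|u\|_1\le2Q+5\le7Q.$$
Fix $p\in\mathcal K$ and let $A=\{i:p_i>u_i\}$. Then $a(A)\le1/2$ and $\bar p(A)\le p(A)/4$.

Now run the player, with the same seed, on the constant gains $\mathbf 1_A$. With probability at least $1/2$, the all-zero run never evaluates a point of $A$, and in that case the two runs coincide. Regret against constant gains is always nonnegative, so
$$\eta\ge p(A)/2-\bar p(A)\ge p(A)/4.$$
Let $p'$ be $p$ with its coordinates in $A$ set to zero. Every $p\in\mathcal K$ then satisfies
$$\|p-p'\|_1\le4\eta\qquad\text{and}\qquad\sum_i(p_i')^2/u_i\le1.\tag{6}$$

**Few near-maximizers.** Fix $x\in[-1,1]^n$, and run the player on independent Bernoulli gains with means $(1+x_i)/2$. By Jensen's inequality, its average play $\hat p$ satisfies $\mathbb E\langle\hat p,x\rangle\ge h(x)-2\eta$.

For a fixed seed, $\hat p$ is determined by at most $Q$ observed bits. It therefore lies in a set $P\subset\mathcal K$ of at most $2^Q$ points, which depends on the seed but not on $x$. By (6), for every $x\in[-1,1]^n$,
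$$h(x)\le6\eta+\mathbb E_P\max_{p\in P}\langle p',x\rangle.$$

**Conclusion.** Take $q=u/\|u\|_1$, and let $D\in[-1,1]^n$ satisfy (4) with $m=Tq$. By (6), $\mathbb Ee^{\lambda\langle p',D\rangle}\le e^{28\lambda^2Q/T}$. For each fixed $P$, this gives
$$\mathbb E\max_{p\in P}\langle p',D\rangle\le\inf_{\lambda>0}\Big(\frac{Q\log2}\lambda+\frac{28\lambda Q}T\Big)\le\frac{9Q}{\sqrt T}.$$
So $\Gamma(Tq)\le6\eta+9Q/\sqrt T$. Lemma A.3 gives $r(\mathcal K,T,1)\le2\Gamma(Tq)$, which proves Theorem 5.1. $\square$

### A.5 Proofs with $\mathcal K^\star$

**Part (a).** We may assume $T\ge\log G$. Divide the rounds into $P=\lceil\sqrt{T\log G}\rceil$ phases, each of length at most $\tau=\lceil T/P\rceil$.

The *value* of a pair in a phase is the larger of the total gains of its two points during that phase. Let $v_{\phi,g}\in[0,\tau]$ be the average value of the pairs of group $g$ in phase $\phi$. These numbers are fixed in advance because the adversary is oblivious. With $V=\max_g\sum_\phi v_{\phi,g}$, every comparator gains at most $(sV+2GT)/k$.

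At the start of each phase, the player draws a group using exponential weights. It independently draws one uniformly random pair from every group. In each round of the phase, the batch consists of:

- both points of each of these $G$ monitored pairs;
- one point from each pair of the chosen group, selected by a fresh two-armed EXP3 for that pair;
- arbitrary further points, to reach size $k$.

This batch is admissible. The monitored pair of group $g$ gives an unbiased estimate of $v_{\phi,g}$ in $[0,\tau]$, and the exponential weights are updated with these estimates.

In expectation, the chosen groups have total value at least $V-\tau\sqrt{P\log G}$ (Cesa-Bianchi and Lugosi, 2006, Theorem 2.2). Each run of EXP3 has expected regret at most $2\sqrt\tau$ (Bubeck and Cesa-Bianchi, 2012, Theorem 3.1). The other points in the batch have nonnegative gains. Therefore
$$\mathbb ER_T\le\tau\sqrt{P\log G}+2P\sqrt\tau+\frac{2GT}k\le CT^{3/4}(\log G)^{1/4}+\frac{2GT}s.$$

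**Part (b).** Give each point an independent sign $\varepsilon_i$. Its gain is $(1+\varepsilon_i)/2$ up to and including the first round in which it is evaluated, and $1/2$ afterwards. As in Appendix A.1, the player's expected gain is $1/2$ per round.

For each group $g$, form a comparator by taking the point with the larger sign in each of its pairs and adding $2G$ arbitrary points. Let $N_g$ be the number of points of $g$ that are ever evaluated. In every round, the gain of this comparator is at least
$$\frac12+\frac1{2k}\Big(\sum_{\text{pairs }\{i,i'\}\text{ of }g}\max\{\varepsilon_i,\varepsilon_{i'}\}-N_g-2G\Big).$$
Each maximum has mean $1/2$. The average of $N_g$ over the groups is at most $n/(16G)=s/8$, and $2G\le s/8$. Averaging over $g$ gives
$$\frac{\mathbb ER_T}T\ge\frac1{2k}\Big(\frac s2-\frac s8-\frac s8\Big)=\frac s{8k}\ge\frac19.\qquad\square$$
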